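# ADDITIVE-NOISE REALIZATIONS OF NON-PARAMETRIC STATE-SPACE MODELS: EXISTENCE, DIMENSION AND FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-parametric state-space models (NPSSMs) let noise enter the transition arbitrarily, on the premise that additive noise is too restrictive. We measure what this generality gains. Take any $n$ coordinates of a time-homogeneous Markov process with finite lag and a positive continuous transition density. We prove that they have exactly the law of the output of a first-order model with additive standard Gaussian noise and only $n+1$ states, whatever the lag and the number of hidden coordinates. The drift is locally Lipschitz but unbounded, the readout is part of a diffeomorphism, and stationarity is preserved. Among such readouts, $n+1$ is minimal for every first-order NPSSM of this kind that satisfies the usual variability condition. Bounded drift does not suffice. For an explicit family of scalar NPSSMs, we determine the best excess forecasting loss under a drift bound, up to constant factors. We also give a smooth scalar NPSSM that no additive Gaussian model with bounded drift generates, in any dimension.

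## 1 INTRODUCTION

A state-space model (SSM) forecasts a time series by passing a hidden Markov state through a readout. Its classical nonlinear form is

$$\underbrace{s_t=F(s_{t-1})+\xi_t}_{\text{Transition}},\qquad \underbrace{y_t=G(s_t)}_{\text{Readout}},\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,I_N),\tag{1}$$

possibly followed by measurement noise. The paper *Non-Parametric State-Space Models: Identifiability, Estimation and Forecasting*, cited below as [NPSSM], argues that additivity limits these models. It proposes

$$x_t=g_1(g_2(z_t)+\eta_t),\quad z_{it}=f_i(z_{t-1},\dots,z_{t-L},c_t,\epsilon_{it}),\quad c_t=f_c(c_{t-1},\dots,c_{t-L},\zeta_t).\tag{2}$$

Here $z_t\in\mathbb R^n$, all noises are independent, and the optional change factors $c_t$ describe non-stationarity. The paper states an identifiability theorem for the case without $c_t$, assuming injective mixing and a variability condition.

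However, it is not clear which processes (2) can generate and (1) cannot. The usual reduction to additive form stores past values and noises in an enlarged state. This needs noise-free coordinates, and their number grows with the lag and the number of change factors. In (1), every coordinate is corrupted at every step.

In this work, we show that one noisy coordinate can carry all the memory, with no approximation error. Our contributions are the following.

- When $(z_t,c_t)$ has a positive continuous transition density, we realize $z_t$ exactly in the form (1) with $N=n+1$ (Theorem 1).
- For first-order models without change factors that satisfy the variability condition, $n+1$ is minimal among readouts that extend to diffeomorphisms (Theorem 2).
- The injectivity assumption of [NPSSM] cannot be relaxed to allow even one-dimensional fibres. Neither the causal graph, nor the lag, nor the presence of change factors would remain identifiable (Corollary 1).
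- On explicit scalar examples, we find the sharp forecasting cost of bounding the drift, and we show that exact realization can force heavy tails (Theorem 3).

## 2 PROBLEM FORMULATION

### 2.1 EXACT REALIZATION AND ITS DIMENSION

**Definition 1** (Positive process). *Let $w_t\in\mathbb R^D$ be a time-homogeneous Markov process of finite lag $L$, started from any law of $(w_{1-L},\dots,w_0)$. Suppose its transition density $p(w_t\mid w_{t-L},\dots,w_{t-1})$ is strictly positive and jointly continuous. The process $(y_t)_{t\ge1}$ formed by $n\le D$ fixed coordinates of $w_t$ is called a positive process.*

**Definition 2** (Regular realization). *A model (1), together with a law for $s_1$, realizes a process if its entire output sequence has the law of that process. The realization is regular if $G$ consists of $n$ coordinates of a $C^\infty$ diffeomorphism of $\mathbb R^N$.*

Regularity means that $N-n$ further sensors would reveal the state. It rules out space-filling readouts.

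**Theorem 1.** *Every positive process in $\mathbb R^n$ has a regular realization with state $(u_t,v_t)\in\mathbb R\times\mathbb R^n$, of the form*

$$u_t=F_1(u_{t-1},v_{t-1})+\xi^u_t,\qquad v_t=\xi^v_t,\qquad y_t=G(u_t,v_t),\tag{3}$$

*where $F_1$ is locally Lipschitz. Moreover:*

1. *If $w_t$ is stationary, the state can be taken stationary.*
2. *With one more white-noise coordinate, $F_1$ can be taken $C^\infty$.*
3. *All of this remains true if the noise coordinates are i.i.d. with any prescribed positive $C^\infty$ density.*

No mixing, moment or differentiability assumption is made on $p$. Some positivity is necessary: under (1), the conditional laws of $y_{t+1}$ given $y_t$ are mutually absolutely continuous.

Now consider a first-order NPSSM without change factors, with transition density $p(z\mid z')=\prod_kp(z_k\mid z')$. Condition 3 of Theorem 1 in [NPSSM], due to Yao et al. (2022), reads as follows.

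**(V)** For every $z$, the $2n$ vector functions $\nabla_{z'}\partial_{z_k}\log p$ and $\nabla_{z'}\partial^2_{z_k}\log p$ of $z'$, $1\le k\le n$, exist and are linearly independent.

**Theorem 2.** *If $p$ is positive, continuous and satisfies (V), the smallest dimension of a regular Gaussian realization of $z_t$ is exactly $n+1$, even when the drift is only required to be measurable.*

**Corollary 1.** *Suppose $(z_t,c_t)$ in (2) has a positive continuous transition density.*

1. *The observations have the same law as $g_1(g_2(G(s_t))+\eta_t)$ for a model (3).*
2. *If $x_t\in\mathbb R^m$ is emitted through any positive, jointly continuous density $p(x_t\mid z_t)$, then $x_t$ itself has a regular realization with $m+1$ states and no measurement noise.*

For part 1, apply Theorem 1 to $w_t=(z_t,c_t)$. For part 2, apply it to $w_t=(x_t,z_t,c_t)$.

The competing model in part 1 has independent process noises, lag one and no change factors. All its causal edges point into a single node, whatever the original graph was. If $g_2$ is injective, the new mixing map $g_2\circ G$ has smooth curves as fibres. The competitor does not satisfy (V), but the theorem in [NPSSM] imposes (V) on only one of the two models being compared.

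### 2.2 FORECASTING WITH BOUNDED DRIFT

The drift in Theorem 1 is unbounded. We next quantify why.

Let $\mathcal A_d(R)$ consist of the models (1), in any dimension and with any initial law, whose measurable drift takes values in $\mathbb R^d\times\{0\}$ and satisfies $|F|\le R$. Thus $d$ coordinates carry memory. In this subsection the output may be drawn from $s_t$ by any fixed Markov kernel, which covers all noisy emissions. If $P_T$ and $Q_T$ are the laws of the first $T$ outputs under the truth and the model, the excess log-loss per forecast is

$$\mathcal E(Q)=\liminf_{T\to\infty}\tfrac1T\,\mathrm{KL}(P_T\,\|\,Q_T).$$

Write $\varphi,\Phi$ for the standard normal density and distribution function. For a nonincreasing sequence $0<\sigma_k\le k^{-6}/128$, consider the stationary scalar NPSSM

$$p(z\mid z')=\varphi(z)\,\chi\big(\Phi(z)-\Phi(z')\big),\qquad \chi(\theta)=1+2\sum_{k\ge1}\sigma_k\cos2\pi k\theta.\tag{4}$$

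Its marginals are standard normal. Its dependence is weak, since $\frac12\le\chi\le\frac32$.

**Theorem 3.** *Model (4) satisfies (V), and the following hold.*

1. *Fix $d\ge1$ and $\beta\ge6$, and let $\sigma_k=k^{-\beta}/128$. As $R\to\infty$,*
$$\inf_{Q\in\mathcal A_d(R)}\mathcal E(Q)\asymp\big(R\sqrt{\log R}\big)^{-d(2\beta-1)},$$
*with constants depending only on $d$ and $\beta$. Stationary $C^\infty$ models with $2d+1$ states attain this order.*

2. *Let $\sigma_k=k^{-6-\log k}/128$, so that $p$ is $C^\infty$. Every Gaussian realization, in any dimension $N$, satisfies*
$$\Pr(|F(s_t)|>R)\ge\exp(-C_N\log^2R)$$
*for all $t$ and all large $R$. In particular, no realization has bounded drift, and no stationary realization has $|F(s)|\le\lambda|s|+b$ with $0\le\lambda<1$.*

The proofs are in Appendices A1–A3.

## 3 CONSTRUCTION FRAMEWORK

The proof of Theorem 1 has three components.

**A Countable Model That Tolerates Errors** We first represent the process by a countable hidden Markov model with a special property. Between any two outputs, its state passes through a stochastic matrix $E$ with no zero entry. To obtain this, we write $p$ as a product of infinite matrices with strictly positive links, and run $L$ staggered copies of the product. The errors caused by $E$ are thus part of an exact identity.

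**Exact Simulation of the Errors** Next we reproduce $E$ with one additive-noise coordinate. We construct input laws $\mu_i$ and a decoder that extracts a label $J$ and a number $U$ from the noisy input. Under $\mu_i$, the label has law $E_{i\cdot}$, and $U$ is uniform and independent of it. Moreover, $U$ is a continuous function that vanishes wherever $J$ jumps.

**Assembly** The label and the white noise $v_t$ generate the output. The number $U$ supplies the randomness for choosing the next input, so the drift is deterministic. Giving all labels the same behaviour at $U=0$ removes the discontinuities.

## 4 RELATED WORK

**Identifiability of State-Space Models** Yao et al. (2022) identify latent processes under (V) and invertible mixing. Gassiat et al. (2020) and Hälvä et al. (2021) treat additive measurement noise of unknown law. [NPSSM] adds sensor distortion and change factors. Our proofs use none of these identifiability statements.

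**Expressivity of State-Space Models** Exact realization by finite hidden chains was characterized by Heller (1965). Desbouvries et al. (2022) compare hidden Markov and recurrent models in the linear Gaussian case. Bishop (2022) approximates random dynamical systems by recurrent networks. Maass & Sontag (1999) show that Gaussian noise restricts the languages that analog networks recognize, and Song (2026) uses Hankel rank to bound linear-state forecasters. We know of no earlier exact universality theorem with nondegenerate additive noise, a regular readout, and a dimension independent of the lag and the hidden variables.

**Techniques** Several ingredients have precedents. Countable mixtures of products underlie exact common information (Kumar et al., 2014; Li & El Gamal, 2017). Our matrix product is a tensor train (Oseledets, 2011), whose nonnegative version is related to hidden Markov models (Glasser et al., 2019). Identity (6) is an intertwining in the sense of Rogers & Pitman (1981). Removing auxiliary randomness under finitely many atomless laws is due to Dvoretzky et al. (1951). Our Lemma 3 handles countably many laws, which it must design, and it keeps the extracted number continuous. Splitting off a common component, as in (9), follows Nummelin (1978).

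## 5 CONCLUSION AND FUTURE WORK

For positive processes, one extra state lets additive Gaussian noise replace non-additive noise, longer lags and hidden change factors. Non-parametric transitions keep a real advantage when the additive model's drift is bounded, and Theorem 3 measures it on explicit examples.

Two questions remain open. We do not know whether a $C^\infty$ drift always suffices in dimension $n+1$, or whether non-injective locally Lipschitz readouts can always achieve dimension $n$. Our exact construction uses infinite series and is not an estimation procedure.

---

*Appendix*

## A1 PROOF OF THEOREM 1

### A1.1 NOTATION

We write $\mathbb N=\{1,2,\dots\}$, and $\mathcal S_+$ for the strictly positive Schwartz functions. Infinite matrices have nonnegative entries, so their sums and integrals may be interchanged.

We use the following fact. *A function that is bounded away from zero on each compact set dominates a member of $\mathcal S_+$.* Indeed, take a smooth partition of unity with compact supports, and give its members positive coefficients that decrease fast enough.

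### A1.2 A COUNTABLE MODEL WITH POSITIVE ERRORS

**Lemma 1.** *Let $H_m(x,y)$, $m\in\mathbb N$, be positive continuous functions on $\mathbb R^D\times\mathbb R^{D'}$. There are $A_{mi},f_j\in\mathcal S_+$ and numbers $B_{ij}>0$ such that, pointwise,*
$$H_m(x,y)=\sum_{i,j\in\mathbb N}A_{mi}(x)B_{ij}f_j(y).$$

*Proof.* Treat $\bar x=(m,x)$ as one variable, of size $|\bar x|=m+|x|$. Put
$$q(r)=\min\Big\{1,\ \tfrac12\min_{|\bar x|,|y|\le r+1}H\Big\}.$$
Choose $\gamma(\bar x)\le q(|\bar x|)$, lying in $\mathcal S_+$ for each $m$, and $\gamma'(y)\le q(|y|)$ in $\mathcal S_+$. Then $V=H/(\gamma\gamma')-1$ is continuous and at least $1$.

Let $\mathcal P$ denote the positive smooth functions, of either variable, that are constant outside a compact set. Suppose $V'$ is continuous with $\inf V'>0$, and $C$ is compact. We claim that some finite sum $\Sigma$ of products from $\mathcal P\otimes\mathcal P$ satisfies
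$$\Sigma\le V'/2\ \text{ everywhere},\qquad \Sigma\ge V'/4\ \text{ on }C.$$
Take fine smooth partitions of unity in both variables, and keep the products whose supports meet $C$. Weight each by one third of the minimum of $V'$ on its support. The sum is at most $V'/3$. By uniform continuity, it is at least $V'/4$ on $C$. Adding a sufficiently small positive constant to every factor proves the claim.

Apply the claim repeatedly to the remainder, along compact sets that exhaust the space. This gives $V=\sum_k\alpha_k\otimes\alpha'_k$ with all factors in $\mathcal P$. With $C_k=2\sup\alpha_k$, we have
$$1=\sum_k2^{-k}\big[\alpha_k/C_k+(1-\alpha_k/C_k)\big].$$
Add the functions $1-\alpha_k/C_k\in\mathcal P$ to the first family, and enlarge the second family in the same way. Multiplying the two expansions of $1$ gives a positive coefficient to every pair from the enlarged families. Hence $1+V$ also has an expansion with all coefficients positive. Multiply it by $\gamma\gamma'$. ∎

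**Lemma 2.** *For a positive process there are a probability vector $\pi$, a stochastic matrix $E$ with all entries positive, and functions $M_{ji}\in\mathcal S_+(\mathbb R^n)$, all indexed by $\mathbb N$, such that:*

1. *Each $k_j=\sum_iM_{ji}$ is a probability density in $\mathcal S_+$.*
2. *The density of $(y_1,\dots,y_T)$ is $\pi EM(y_1)\cdots EM(y_T)\mathbf 1$.*
3. *If $w_t$ is stationary, then $\pi E\int M(y)\,dy=\pi$.*

*Proof.* Applying Lemma 1 a total of $L$ times gives
$$\begin{aligned}p(w_L\mid w_0,\dots,w_{L-1})&=A_0(w_0)B_1f^1(w_1,\dots,w_L),\\ f^l(w_l,\dots,w_L)&=A_l(w_l)B_{l+1}f^{l+1}(w_{l+1},\dots,w_L),\qquad 1\le l<L.\end{aligned}\tag{5}$$
Here $A_0$ is a row and each $f^l$ is a column. For indices $i,j\in\mathbb N^L$, define $\mathsf B=B_1\otimes\cdots\otimes B_L$ and
$$\mathsf A(w)_{ji}=A_0(w)_{i_1}\,f^L_{j_L}(w)\prod_{l=1}^{L-1}A_l(w)_{j_li_{l+1}},\qquad \phi_j(w_1,\dots,w_L)=\prod_{l=1}^Lf^l_{j_l}(w_1,\dots,w_{L-l+1}).$$
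The first factor of $\phi_j$ is Schwartz in all variables. The others are bounded together with all their derivatives. So $\phi_j\in\mathcal S_+$.

For a history $h=(w_{1-L},\dots,w_0)$, let $\lambda(h)=\lambda_1\otimes\cdots\otimes\lambda_L$, where
$$\lambda_l=A_0(w_{1-l})B_1A_1(w_{2-l})\cdots B_{l-1}A_{l-1}(w_0).$$
Write $hw$ for the history obtained by appending $w$ and dropping the oldest entry. Applying (5) to each tensor factor gives
$$\lambda(h)\mathsf B\mathsf A(w)=p(w\mid h)\,\lambda(hw),\tag{6}$$
$$\lambda(h)\mathsf B\phi(w_1,\dots,w_L)=\prod_{t=1}^Lp(w_t\mid w_{t-L},\dots,w_{t-1}),\tag{7}$$
$$\mathsf A(w_0)\mathsf B\phi(w_1,\dots,w_L)=p(w_L\mid w_0,\dots,w_{L-1})\,\phi(w_0,\dots,w_{L-1}).\tag{8}$$

Put $\rho'=\int\phi$ and $\rho=\mathsf B\rho'$. Integrating (7) gives $\lambda(h)\rho=1$. All entries of $\lambda(h)$ and $\rho$ are positive, so all are finite. Define
$$\Lambda_i(h)=\lambda(h)_i\,\rho_i,\qquad E_{ij}=\mathsf B_{ij}\rho'_j/\rho_i,\qquad \widetilde M_{ji}(w)=\mathsf A(w)_{ji}\,\rho_i/\rho'_j.$$
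Then $\Lambda(h)$ is a probability vector, and $E$ is stochastic with positive entries. Integrating (8) over $w_1,\dots,w_L$ shows that $\sum_i\widetilde M_{ji}$ is the first marginal of $\phi_j/\rho'_j$. It is therefore a probability density in $\mathcal S_+$.

Identity (6) becomes $\Lambda(h)E\widetilde M(w)=p(w\mid h)\Lambda(hw)$. Let $\pi$ be the mean of $\Lambda$ under the initial law. By iteration, $(w_1,\dots,w_T)$ has density $\pi E\widetilde M(w_1)\cdots E\widetilde M(w_T)\mathbf 1$. In the stationary case, averaging the same identity gives $\pi E\int\widetilde M=\pi$.

Finally, obtain $M$ by integrating out the hidden coordinates of $w$, and enumerate $\mathbb N^L$. ∎

### A1.3 EXACT SIMULATION BY ONE NOISY COORDINATE

A *tent* on a compact interval is a continuous function that vanishes at both ends and maps each closed half of the interval $C^\infty$-diffeomorphically onto $[0,H]$, for some $H\in[\frac12,1)$.

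A *decoder* is a locally finite tiling of $\mathbb R$ by intervals, each carrying a tent and a label in $\mathbb N$. Write $U(u)$ for the height at $u$ and $J(u)$ for the label. Labels at endpoints will not matter.

Let $\kappa_a$ be the law of $|a+Z|$, where $Z\sim\mathcal N(0,1)$.

**Lemma 3.** *Let the real random variable $\xi$ have a density. Let $E$ be a stochastic matrix on $\mathbb N$ with positive entries, and let $T_i$ be real numbers. There are a decoder and laws*
$$\mu_i=\sum_{l\ge1}2^{-l}\kappa_{a_{il}},\qquad a_{il}\ge T_i,$$
*with the following property. If $A\sim\mu_i$ is independent of $\xi$, then $J(A+\xi)$ has law $E_{i\cdot}$, and $U(A+\xi)$ is uniform on $(0,1)$ and independent of it.*

*Proof.* We construct the decoder on $[0,\infty)$ and reflect it. Let $\nu_a$ be the density of $|A+\xi|$ for $A\sim\kappa_a$. It is continuous, because the convolution of a bounded function with an integrable function is continuous. Also, $\nu_a\to0$ locally uniformly as $a\to\infty$. The target density on $\mathbb N\times(0,1)$ is $\tau_i(j,r)=E_{ij}$. Below, *image* means pushforward by $(J,U)$.

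*Rapid filling.* Call a probability density $\psi$ on $\mathbb N\times(0,1)$ *admissible* if it uses finitely many labels and, for each of them, $\psi(j,\cdot)$ is smooth and positive on some $[0,H_j]$ with $H_j\in[\frac12,1)$, and zero beyond. Such a density is bounded by a multiple of each $\tau_i$.

There is a finite string of tents on $[0,1]$ under which Lebesgue measure has image $\psi$. For label $j$, take the symmetric tent whose rising half inverts $r\mapsto\frac12\int_0^r\psi(j,\cdot)$.

Fill a compact interval $I$ with $m$ scaled copies of this string. A continuous function $\nu\ge0$ on $I$ then has image density
$$\psi(j,r)\cdot\frac{|I|}{2m}\sum\nu(u),$$
where the sum runs over two points in each copy. By uniform continuity, for any $\delta>0$ this is at most $(\int_I\nu+\delta)\psi$ once $m$ is large. One value of $m$ serves finitely many functions $\nu$. We call this *filling $I$ rapidly with $\psi$*. Fix one admissible density $\psi_0$.

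*Invariant.* Visit the indices in an order that lists each one infinitely often. At any stage the decoder is defined on an interval $[0,t]$, and each index $k$ has a finite sum $m_k=\sum_l2^{-l}\nu_{a_{kl}}$. Only finitely many of these sums are nonzero. Let $q_k$ be the image density of $m_k\mathbf 1_{[0,t]}$, and let $e_k=\int_t^\infty m_k$. We maintain, for some stage-dependent $\varepsilon>0$,
$$q_k+e_k\psi_0\le(1-\varepsilon)\tau_k\qquad\text{for all }k.$$
Initially $t=0$, all $m_k=0$, and $\varepsilon=\frac12$.

*Inductive step.* At the $l$-th visit to $i$, put $b=2^{-l}$. The residual $\tau_i-q_i-e_i\psi_0$ has mass $1-\int m_i=2b$. On each label it is piecewise continuous and bounded away from zero. Three quarters of it has mass greater than $b$, so approximation from below gives an admissible $\psi$ with
$$b\psi\le\tfrac34(\tau_i-q_i-e_i\psi_0).$$
Given $\delta>0$, make the following choices in order.

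1. Choose $t'>t$ so that every $m_k$ has mass below $\delta$ beyond $t'$. Fill $[t,t']$ rapidly with $\psi_0$.
2. Choose $a_{il}\ge T_i$ so large that the image of $\nu_{a_{il}}\mathbf 1_{[0,t']}$ is at most $\delta\tau_i$. This is possible because the image of Lebesgue measure on $[0,t']$ is a finite combination of admissible densities. Add $b\nu_{a_{il}}$ to $m_i$.
3. Choose $t''>t'+1$ so that $\nu_{a_{il}}$ has mass below $\delta$ beyond $t''$. Fill $[t',t'']$ rapidly with $\psi$, for the updated sums. Replace $t$ by $t''$.

For each index $k$ with $m_k\ne0$, the new value of $q_k+e_k\psi_0$ is at most
$$\big[q_k+e_k\psi_0+\mathbf 1_{k=i}\,b\psi\big]+\delta(3\psi_0+2\psi+\tau_k),$$
where the bracket uses the old values. The bracket is at most $(1-\varepsilon/4)\tau_k$. Only finitely many $k$ are involved, and $\psi$ was chosen before $\delta$. So a small $\delta$ restores the invariant with $\varepsilon/8$.

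*Limit.* The tiling is locally finite and covers $[0,\infty)$. The functions $m_i\mathbf 1_{[0,t]}$ increase to the density of $|A+\xi|$ for $A\sim\mu_i$. By monotone convergence, its image is at most $\tau_i$. Both have mass one, so they are equal. ∎

### A1.4 ASSEMBLY

Take $\pi,E,M,k_j$ from Lemma 2. Let $\Phi_0$ be the distribution function of one noise coordinate. We use only that its density is positive and smooth, which also proves part 3.

**A common component.** Choose $M_{*i}\in\mathcal S_+$ below the function $y\mapsto\min_{j\le i+|y|}M_{ji}(y)$. Take them so small that $k_*=\sum_iM_{*i}$ converges in Schwartz space, and then rescale them by a common factor so that $\int k_*=1$.

The set $\{(i,y):i+|y|\le j\}$ is compact. Hence there is $C_j\ge1$ with $M_{*i}\le C_jM_{ji}$ for all $i$ and $y$.

Choose a smooth $\theta_j:[0,1)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\frac14,1)$, and has $\delta_j=\int\theta_j<1/C_j$. Set
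$$W_i(y\mid j,r)=\theta_j(r)M_{*i}(y)+(1-\theta_j(r))\frac{M_{ji}(y)-\delta_jM_{*i}(y)}{1-\delta_j},\qquad W=\sum_iW_i.\tag{9}$$
Then $W_i>0$ and $\int_0^1W_i\,dr=M_{ji}$. Each $W(\cdot\mid j,r)$ is a probability density in $\mathcal S_+$.

**Inputs.** As $a\to\infty$, the function $x\mapsto\kappa_a([0,x])$ tends to zero locally uniformly with all derivatives. Choose $T_i$ so that, for $a\ge T_i$ and $j\in\{*,1,\dots,i\}$, the function $M_{ji}(y)\kappa_a([0,x])$ has $C^i$ norm at most $2^{-i}$ on $\mathbb R^n\times[0,i]$.

Apply Lemma 3. Each $\mu_i([0,x])$ is smooth, since the derivatives of $\kappa_a([0,x])$ are bounded uniformly in $a$. By the choice of $T_i$, for $j\in\mathbb N\cup\{*\}$ the function
$$S_j(y,x)=\sum_iM_{ji}(y)\,\mu_i([0,x])$$
is smooth on $\mathbb R^n\times[0,\infty)$. It has $\partial_xS_j>0$ and increases from $0$ to $k_j(y)$.

**Readout.** Locally in $u$, the density $W(\cdot\mid J(u),U(u))$ is a convex combination of two fixed densities in $\mathcal S_+$, with smooth weights. This is clear inside each half of a tent. Near an endpoint the density equals $k_*$, and near an apex it is constant in $u$.

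Consider the Rosenblatt (1952) map $(u,y)\mapsto(u,v)$. It is defined by setting $\Phi_0(v_l)$ equal to the conditional distribution function of $y_l$ given $y_1,\dots,y_{l-1}$ under this density. The map is smooth, bijective and triangular, with positive diagonal derivatives. So it is a diffeomorphism of $\mathbb R^{n+1}$.

Write its inverse as $(u,v)\mapsto(u,G(u,v))$. Then $G$ is a regular readout, and $G(u,\xi^v)$ has density $W(\cdot\mid J(u),U(u))$.

**Drift.** Define $\Psi_j$ on $\mathbb R^n\times[0,1)$ by
$$S_j\big(y,\Psi_j(y,r)\big)=\int_0^rW(y\mid j,r')\,dr'.\tag{10}$$
The right side increases strictly from $0$ to $k_j(y)$, so $\Psi_j$ is well defined. It is smooth by the implicit function theorem, and $\Psi_j(y,0)=0$. Put
$$F_1(u,v)=\Psi_{J(u)}\big(G(u,v),U(u)\big).$$
This function is smooth on each closed slab lying over half a tent. It is continuous across slabs, since it vanishes where the label changes. The slabs are locally finite, so $F_1$ is locally Lipschitz.

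**Verification.** Let $a\sim\mu_i$, $u=a+\xi^u$, $y=G(u,\xi^v)$ and $a'=F_1(u,\xi^v)$. By Lemma 3, $J=j$ with probability $E_{ij}$. Given this event, $(U,y)$ has density $W(y\mid j,r)$. By (10), the density of $y$ on the event $\{a'\le x\}$ is then $S_j(y,x)$. Therefore
$$(y,a')\sim\sum_{j,k}E_{ij}M_{jk}(y)\,dy\,\mu_k(da').\tag{11}$$

Start with $a_0\sim\sum_i\pi_i\mu_i$ and $s_1=(a_0+\xi^u_1,\xi^v_1)$. Write $a_t=F_1(s_t)$. The pair $(y_{t+1},a_{t+1})$ depends on the past only through $a_t$. By (11) and induction, $(y_1,\dots,y_T,a_T)$ has law
$$\sum_k\big[\pi EM(y_1)\cdots EM(y_T)\big]_k\,dy_1\cdots dy_T\,\mu_k(da_T).$$
By Lemma 2, the output has the required law. In the stationary case $a_1$ has the law of $a_0$, so $s_2$ has the law of $s_1$. This proves part 1.

For part 2, add a white-noise coordinate $v'$ and keep $G$. With $y=G(u,v)$, define $F_1(u,v,v')$ by
$$\sum_iW_i\big(y\mid J(u),U(u)\big)\,\mu_i([0,F_1])=\Phi_0(v')\,W\big(y\mid J(u),U(u)\big).$$
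Locally in $u$, the left side is a combination of $S_*$ and one $S_j$ with smooth coefficients. Its derivative in $F_1$ is positive, so $F_1$ is smooth. Given $(J,U)$, the pair $(y,a')$ has law $\sum_kW_k(y\mid J,U)\,dy\,\mu_k(da')$. Averaging gives (11), and the rest of the argument is unchanged. ∎

## A2 PROOF OF THEOREM 2

Theorem 1 gives dimension $n+1$, and regularity forces $N\ge n$. Suppose $N=n$, so that $G$ is a diffeomorphism. Put $\Gamma=G^{-1}$.

Since $z_1$ has a positive density, the two transition laws agree for almost every $z'$. For such $z'$ and all $z$,
$$\log p(z\mid z')=\langle F(\Gamma(z')),\Gamma(z)\rangle+a(z)+b(z'),$$
where $a$ is smooth. Let $z^0=G(0)$, and let $z^i=G(e_i)$ for the standard basis vectors $e_i$. Define
$$\Delta(z,z')=\log p(z\mid z')-\log p(z^0\mid z')-a(z)+a(z^0).$$
Then
$$\Delta(z,z')=\sum_{i=1}^n\Gamma_i(z)\,\Delta(z^i,z')$$
for almost every $z'$, and hence for every $z'$ by continuity.

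Fix $z$. The $2n$ functions $\partial_{z_k}\log p$ and $\partial^2_{z_k}\log p$ of $z'$ lie in the span of the constants and the $n$ functions $\Delta(z^i,\cdot)$. Some nontrivial combination of them is therefore constant. Its gradient vanishes, which contradicts (V). ∎

## A3 PROOF OF THEOREM 3

### A3.1 THE VARIABILITY CONDITION

The function $\chi$ is $C^4$, periodic and nonconstant. Put $\vartheta=\log\chi$. Up to terms independent of $z'$, the first two $z$-derivatives of $\log p$ are
$$\varphi(z)\vartheta'\qquad\text{and}\qquad\varphi'(z)\vartheta'+\varphi(z)^2\vartheta'',$$
evaluated at $\Phi(z)-\Phi(z')$. If (V) failed, we would have $a\vartheta''+b\vartheta'''=0$ over a full period, with $(a,b)\ne0$. A periodic solution $\vartheta''$ of this equation is constant. This would make the periodic function $\vartheta$ constant, a contradiction.

From now on we work with $y_t=\Phi(z_t)\in(0,1)$, whose transition density is $\chi(y'-y)$. The KL divergence is unchanged.

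### A3.2 LOWER BOUNDS

**Lemma 4.** *Let $R\ge2$ and $\log R\le\ell\le R$, and let $\varphi_d$ be the standard normal density on $\mathbb R^d$. There are $K\le C_d(R\sqrt\ell)^d$ bounded functions $\alpha_j$ and integrable functions $\gamma_j$, all complex-valued, such that*
$$\sup_{|a|\le R}\Big\|\varphi_d(\cdot-a)-\sum_{j\le K}\alpha_j(a)\gamma_j\Big\|_1\le C_de^{-\ell}.$$

*Proof.* For $d=1$, Poisson summation gives
$$\sum_{m\in\mathbb Z}\varphi(u-a+4Rm)=\frac1{4R}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(8R^2)}e^{\mathrm i\pi k(u-a)/(2R)}.$$
Restrict this function to $|u|\le2R$. Its $L^1$ distance from $\varphi(\cdot-a)$ is
$$2\Pr(|a+Z|>2R)\le4e^{-R^2/2}\le4e^{-\ell}.$$
Discarding the terms with $|k|>\lceil2R\sqrt\ell\rceil$ costs at most $CRe^{-\pi^2\ell/2}\le Ce^{-\ell}$. For general $d$, take tensor products. ∎

**A rank obstruction.** Consider a model whose drift takes values in $\mathbb R^d\times\{0\}$. Let $Q$ be its law for $(y_t,y_{t+1})$, either unconditionally or given the earlier outputs. Given $(s_t,y_t)$, the next output is obtained by applying a fixed kernel to a sample from $\varphi_d(\cdot-F(s_t))$. By Lemma 4, $Q=Q'+Q''$, where $Q'$ is a sum of $K$ complex product measures and the total variation norm of $Q''$ satisfies
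$$\|Q''\|\le\Pr(|F(s_t)|>R)+C_de^{-\ell}.\tag{12}$$
The probability here carries the same conditioning as $Q$.

The corresponding true law $P$ has density $\varrho(y)\chi(y'-y)$, where $\varrho=1$ or $\varrho=\chi(\cdot-y_{t-1})$. For a complex measure $\nu$, define the $2K\times2K$ matrix
$$\widehat\nu_{kl}=\int e^{2\pi\mathrm i(ky-ly')}\varrho(y)^{-1}\,d\nu(y,y'),\qquad 1\le k,l\le2K.$$
Its Frobenius norm is at most $4K\|\nu\|$. The matrix $\widehat{Q'}$ has rank at most $K$, while $\widehat P=\operatorname{diag}(\sigma_1,\dots,\sigma_{2K})$.

By the Eckart–Young theorem, the squared Frobenius distance from $\widehat P$ to any matrix of rank at most $K$ is at least $\sum_{K<k\le2K}\sigma_k^2$. Hence
$$\|\widehat Q-\widehat P\|_F\ge\sqrt K\,\sigma_{2K}-4K\|Q''\|.\tag{13}$$

**Part 2.** Take $d=N$, $\ell=R$ and the unconditional law, so that $Q=P$. Then (12) and (13) give
$$\Pr(|F(s_t)|>R)\ge\frac{\sigma_{2K}}{4\sqrt K}-C_Ne^{-R},\qquad K\le C_NR^{3N/2}.$$
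For $\sigma_k=k^{-6-\log k}/128$, this is the stated bound, after enlarging $C_N$. In particular, $\mathbb Ee^{|F(s_t)|}=\infty$.

Suppose $|F(s)|\le\lambda|s|+b$ with $0\le\lambda<1$. By iterating (1), a stationary $|s_t|$ is stochastically dominated by $\sum_{k\ge0}\lambda^k(b+|\xi_k|)$. This variable has all exponential moments, a contradiction.

**Part 1, lower bound.** Take a model in $\mathcal A_d(R)$, condition on the earlier outputs, and set $\ell=d(\beta+1)\log R$. Then $K\le C(R\sqrt{\log R})^d$ and $\|Q''\|\le CR^{-d(\beta+1)}$. For large $R$, the right side of (13) is at least $\frac12\sqrt K\sigma_{2K}$.

Let $\mathsf H^2=\int(\sqrt{dQ}-\sqrt{dP})^2$, so that $\mathsf H^2\le\mathrm{KL}(P\|Q)$. Let $p_0\le\frac94$ be the density of $P$, and let $q_0$ be the density of the absolutely continuous part of $Q$. Then $Q-P$ is the sum of two terms:

- the function $2\sqrt{p_0}(\sqrt{q_0}-\sqrt{p_0})$, whose $L^2$ norm is at most $3\mathsf H$;
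- a positive measure of mass $\mathsf H^2$.

Apply Bessel's inequality to the first term, using $\varrho\ge\frac12$. This gives
$$6\mathsf H+4K\mathsf H^2\ge\tfrac12\sqrt K\,\sigma_{2K}.$$
Therefore
$$\mathrm{KL}(P\|Q)\ge c\min\{K\sigma_{2K}^2,\ K^{-1/2}\sigma_{2K}\}\ge c'K^{1-2\beta}.$$
The bound is uniform in the past. If $\mathrm{KL}(P_T\|Q_T)$ is finite, the chain rule over consecutive pairs shows that it is at least $\lfloor(T-1)/2\rfloor\,c'K^{1-2\beta}$. This proves the lower bound.

### A3.3 THE MATCHING UPPER BOUND

List $\mathbb N^d$ as $\omega_1,\omega_2,\dots$ in order of nondecreasing norm, so that $|\omega_k|\le C_dk^{1/d}$. Put
$$b=R/\sqrt d,\qquad \lambda_k=e^{-2\pi^2|\omega_k|^2/b^2},\qquad K=\big\lfloor c\,(R\sqrt{\log R})^d\big\rfloor.$$
For small $c=c(d)$ and large $R$, we have $\lambda_k\ge1/(2k^2)$ for all $k\le K$. Indeed, if $k\le R^{d/2}$, then $-\log\lambda_k=O(1/R)$. Otherwise,
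$$-\log\lambda_k\le C'_dc^{2/d}\log R\le d\log R\le\log(2k^2).$$

Set $\alpha_k=1/(8k^2)$ and $\alpha'_k=\sigma_k/(\alpha_k\lambda_k)$, so that $\alpha'_k\le1/(8k^2)$. Given the current output $y$, draw $a\in(0,b)^d$ with density
$$b^{-d}\Big[1+2\sum_{k\le K}\alpha_k\cos2\pi(\omega_k\cdot a/b-ky)\Big].$$
Let $u=a+\xi$ with $\xi\sim\mathcal N(0,I_d)$. Draw the next output $y'\in(0,1)$ with density
$$1+2\sum_{k\le K}\alpha'_k\cos2\pi(ky'-\omega_k\cdot u/b).$$
Both densities are smooth, and they are positive because $2\sum_k1/(8k^2)<\frac12$.

Implement the output draw by its quantile map, using one white-noise coordinate. Implement the draw of $a$ by its Rosenblatt map, using $d$ more. Together with $u$, this gives a $C^\infty$ model in $\mathcal A_d(R)$ with $2d+1$ states. It is stationary when started from a uniform $y$.

By orthogonality, $\mathbb E[e^{-2\pi\mathrm i\omega_k\cdot u/b}\mid y]=\lambda_k\alpha_ke^{-2\pi\mathrm iky}$. The output is thus a Markov chain with transition density $\chi_K(y'-y)$, where $\chi_K\ge\frac12$ is the Fourier series of $\chi$ truncated at $K$. Consequently,
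$$\mathcal E=\int_0^1\chi\log\frac\chi{\chi_K}\le\int_0^1\frac{(\chi-\chi_K)^2}{\chi_K}\le4\sum_{k>K}\sigma_k^2=O(K^{1-2\beta}).$$
This matches the lower bound. ∎
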